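# On The Speed Of Neural Nets With Transcendental Weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how much faster than a digital computer a finite, first-order, saturated-linear recurrent net can be, and we relate the answer to the transcendence degree $K$ of its connection weights. Suppose that these weights lie in a field of minimal transcendence type. This covers algebraic weights, the field $\mathbb Q(\pi)$, and the field generated by almost every $K$-tuple of reals. Put $\gamma=2-1/(K+1)$. We prove that $t$ steps of the net can be simulated by circuits of size $O(t^{\gamma+\varepsilon})$. Conversely, some net over the same field, with one real bias holding a precomputed table, counts the satisfying assignments of an $n$-variable Boolean formula in $2^{n/\gamma+\varepsilon n}$ steps, up to a factor polynomial in the formula's length. So $\gamma$ is the exact exponent, unless circuits can beat exhaustive search on this problem by an exponential factor. A smaller exponential gain needs no table: it is achieved by a net whose only irrational parameter is $\pi-3$.

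## 1 INTRODUCTION

A *processor net* consists of finitely many units that are updated in parallel. Each unit applies the function

$$\sigma(x):=\min(1,\max(0,x))$$

to an affine combination of the previous activations and the inputs. Siegelmann and Sontag [17] proved that nets with rational weights simulate Turing Machines in linear time, without using products of activations. They also sorted nets by their weights: integers give regular languages, rationals give recursive ones, and reals give all languages.

Real weights add power there because their digits store information. From that point of view a weight such as $\pi$ is worthless, since a rational net can compute its digits. But a connection also multiplies by its weight, in one step and to full precision. We study what this operation is worth.

The answer depends on the algebraic independence of the weights. The following table gives our upper bounds, with arbitrarily small additions to the exponents suppressed. Biases may be arbitrary reals. The last column is the time in which a net counts the satisfying assignments of a formula with $n$ variables and polynomial length.

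| Connection weights | Circuit size for $t$ steps | Counting time |
|---|---|---|
| algebraic | $t$ | $2^{n}$ |
| in $\mathbb Q(\pi)$ | $t^{3/2}$ | $2^{2n/3}$ |
| in $\mathbb Q(\pi,e^\pi,\Gamma(1/4))$ | $t^{7/4}$ | $2^{4n/7}$ |
| in $\mathbb Q(\theta)$, almost every $\theta\in\mathbb R^K$ | $t^{2-1/(K+1)}$ | $2^{n(K+1)/(2K+1)}$ |

Both columns are unconditional. In each row they compose to $2^n$. Hence neither exponent can be lowered without beating exhaustive search by an exponential factor.

### 1.1 RELATED WORK

The closest work is [18], where polynomial-time nets with real weights are identified with polynomial-size circuits. It is shown there that $O(t)$ digits of precision suffice for $t$ steps. With fast multiplication, this gives a simulation of cost $t^{2+o(1)}$. We know of no published bound with a smaller exponent for transcendental weights, and of no published evidence that such weights save a polynomial amount of time over circuits. In [3], nets are classified by the Kolmogorov complexity of their weights. That classification does not distinguish $\pi$ from a rational number.

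We borrow several ideas.

- Our simulation recurses on leading digits, as the half-gcd algorithm does [16]. Its treatment of cancellation is related to the decomposition of a vector into scales in [7].
- Our evaluation lemma carries the modular composition method of Kedlaya and Umans [10] over to real numbers.
- Our counting net builds a polynomial of the kind that the prover sends in the protocols of Williams [21] and of Björklund and Kaski [6]. Here there is no prover, and the polynomial must be recovered from its value at one fixed real point.
- Storing a table in a real constant is taken from [18].

Our optimality statements assume a counting, non-uniform version of the hypothesis on formula satisfiability proposed in [1]. The Exponential Time Hypothesis has recently been reported false; see [13]. The algorithms in question fix the clause width, and we know of none that runs in time $2^{(1-\varepsilon)n}$ on general formulas of polynomial length.

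### 1.2 CONSEQUENCES AND FUTURE WORK

For almost every $N\times N$ connection matrix, and for all biases, the resulting net has circuits of size $O(t^{2-1/(N^2+1)+\varepsilon})$. Thus the quadratic cost of stepwise simulation is almost never necessary.

Under the hypothesis just mentioned, the last row of the table is a strict hierarchy: each new generic weight buys a polynomial factor in time. Under the same hypothesis, a field of weights gives a polynomial advantage over circuits if and only if it contains a transcendental number.

Two questions remain. Our simulation needs a Diophantine condition, and we do not know whether it can be dropped for weights such as Liouville numbers. We also do not know whether the counting times in the table can be reached without a precomputed bias. As in [17], all of our nets compute exactly, and we claim nothing in the presence of noise.

Section 2 states the results and Section 3 collects tools. The simulation is in Section 4, the counting net is in Section 5, and Section 6 combines them.

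## 2 STATEMENT OF RESULTS

**Definition 2.1** Let $\mathbb F\subseteq\mathbb R$ be a field. An *$\mathbb F$-net* is a system

$$x^+=\vec\sigma(Ax+b_1u_1+b_2u_2+c),$$

started at $x=0$, with binary inputs $u_1,u_2$, where $A\in\mathbb F^{N\times N}$ and $b_1,b_2,c\in\mathbb R^N$. The entries of $A$ are the *connection weights*. We call the entries of $b_1,b_2,c$ the *biases*. □

Words enter and leave as in [17], on a binary data line accompanied by a binary validation line. A machine or circuit *simulates $t$ steps* of a net if, from the first $t$ inputs, it computes one bit for each processor and each of the $t$ steps, and this bit equals the activation whenever the activation is 0 or 1. In particular it recovers the output.

For $P\in\mathbb Z[x_1,\dots,x_K]$, let $\|P\|_1$ be the sum of the moduli of the coefficients. We say that $P$ has *size at most $s$* if $\deg P\le s$ and $\|P\|_1\le 2^s$. The next notion is due to Lang [11].

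**Definition 2.2** A tuple $\theta\in\mathbb R^K$ has *type $\tau$*, where $\tau\ge K+1$, if there is a constant $C$ such that

$$|P(\theta)|\ge 2^{-Cs^\tau}$$

for all $s\ge1$ and all nonzero $P$ of size at most $s$. A real field has *degree $K$ and type $\tau$* if it is a finite extension of $\mathbb Q(\theta)$ for such a tuple. It has *minimal type* if it has type $\tau$ for every $\tau>K+1$. □

Real number fields have degree 0 and type 1. The other rows of the table have minimal type by the following known bounds, valid for nonzero $P$ of size at most $s\ge2$:

- $|P(\pi)|\ge 2^{-Cs^2\log^2s}$, by [20];
- $|P(\pi,e^\pi,\Gamma(1/4))|\ge2^{-Cs^4\log^{24}s}$, by [14];
- $|P(\theta)|\ge2^{-C(\theta)s^{K+1}}$ for Lebesgue almost every $\theta\in\mathbb R^K$, by [12].

**Theorem 1** *Let $\mathbb F$ have type $\tau$, let $\mathcal N$ be an $\mathbb F$-net, and let $\varepsilon>0$. There is a multi-tape Turing Machine that simulates $t$ steps of $\mathcal N$ in time $O(t^{2-1/\tau+\varepsilon})$, when it is given the biases and fixed generators of $\mathbb F$ to $O(t)$ binary places. Circuits of size $O(t^{2-1/\tau+\varepsilon})$ do the same.*

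Let $\Phi$ be a formula over AND, OR and NOT, with $n$ variables and length $|\Phi|\ge n$. We write $\#\Phi$ for the number of its satisfying assignments.

**Theorem 2** *Let $\mathbb F$ have degree $K\ge1$ and type $\tau$. There is an $\mathbb F$-net, with at most one irrational bias, that computes $\#\Phi$ in time $2^{n\tau/(\tau+K)}|\Phi|^{O(1)}$.*

The next result removes, in turn, the irrational bias and the type condition.

**Theorem 3** *Let $\theta\in(0,1)$ be transcendental.*

*(a) Suppose that $\theta$ has some finite type and is computable in polynomial time, as $\pi-3$ is. Then for some $\delta>0$, a net with rational biases and connection weights in $\mathbb Q\cup\{\theta\}$ computes $\#\Phi$ in time $2^{(1-\delta)n}|\Phi|^{O(1)}$.*

*(b) With no further assumption on $\theta$, for each integer $a\ge1$ there is a $\mathbb Q(\theta)$-net which, for infinitely many $n$, computes $\#\Phi$ in time $2^{2n/3}n^{O(1)}$ for all $\Phi$ with $n$ variables and $|\Phi|\le n^a$.*

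Let $\gamma(\mathbb F)$ be the infimum of those $\gamma$ for which every $\mathbb F$-net is simulated by circuits of size $O(t^\gamma)$. Our lower bounds use the following unproved assumption.

**Hypothesis F** For each $\varepsilon>0$ there is an $a$ such that, for all large $n$, computing $\#\Phi$ for $n$-variable formulas of length at most $n^a$ requires circuits of size at least $2^{(1-\varepsilon)n}$.

**Corollary 2.3** *If $\mathbb F$ is algebraic over $\mathbb Q$, then $\gamma(\mathbb F)=1$. Under Hypothesis F:*

1. *$\gamma(\mathbb F)=2-1/(K+1)$ if $\mathbb F$ has degree $K$ and minimal type;*
2. *$\gamma(\mathbb F)\ge3/2$ if $\mathbb F$ contains a transcendental number;*
3. *$\gamma(\mathbb R)=2$.*

Both directions come from one count. In $k$ steps, a net multiplies its state by a matrix of polynomials in $\theta$ of size $O(k)$, and this matrix is described by about $k^{K+1}$ bits. A run of length $t$ depends on about $t$ digits of the state. The two quantities agree when $k=t^{1/(K+1)}$. We show that a simulator can make $k$ steps for about the price of one, and that a net can use about $k$ steps to work on $t$ assignments at once.

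## 3 PRELIMINARIES

### 3.1 PROGRAMS

A *program* over $\mathbb F$ is a multi-tape Turing Machine with finitely many registers $r_1,\dots,r_m\in[0,1]$, initially zero. In one step it may branch on a register that holds 0 or 1. It may also perform an assignment

$$r_i:=\sigma(a_1r_1+\dots+a_mr_m+a_0)$$

from a fixed finite list, where $a_1,\dots,a_m\in\mathbb F$ and $a_0\in\mathbb R$.

**Lemma 3.1** A program is simulated by an $\mathbb F$-net in time linear in its running time and its input length. The irrational connection weights of the net are among the coefficients $a_1,\dots,a_m$. Each instruction with an irrational $a_0$ contributes one irrational bias, and there are no others.

*Proof.* Following [17], replace each tape by two stacks, and store a stack $\omega_1\omega_2\cdots$ as $\sum_i(2\omega_i+1)4^{-i}$. Pushing, popping, reading the top and testing for emptiness are then rational assignments. So we may assume that there are only registers, and that $r_1$ always holds 0 or 1. We may also assume that instruction $\iota$ sets every $r_i$ to some $\sigma(\ell_{\iota i}(r))$ and chooses its successor from the old value of $r_1$.

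Let the integer $C$ bound all $|\ell_{\iota i}|$ on the unit cube, and let the processor $e_\iota$ indicate the current instruction. Use the equations

$$y_{\iota i}^+=\sigma\big(\ell_{\iota i}(r)-C(1-e_\iota)\big),\qquad v_{\iota0}^+=\sigma(e_\iota-r_1),\qquad v_{\iota1}^+=\sigma(e_\iota+r_1-1),$$

$$r_i^+=\sigma\Big(\sum_\iota y_{\iota i}\Big),\qquad e_{\iota'}^+=\sigma\Big(\sum v_{\iota\nu}\Big).$$

The last sum runs over the pairs $(\iota,\nu)$ that lead to $\iota'$. One instruction takes two steps, and the idle layer holds zeros. The input and output subnets of [17, Section 4.4] load the input stack, start the first instruction, and print the output stack. ∎

In particular, one assignment $r:=\sigma(a_0)$ can load an arbitrary infinite stack.

### 3.2 EVALUATING A POLYNOMIAL AT A REAL POINT

We use a theorem of Kedlaya and Umans [10]; for the Turing model see [9]. For fixed $m$ and $\delta>0$, a polynomial over $\mathbb Z/Q\mathbb Z$ in $m$ variables, of degree less than $D$ in each, can be evaluated at $M$ points in time $O\big((D^m+M)^{1+\delta}(\log Q)^{1+\delta}\big)$.

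**Lemma 3.2** Fix $\theta\in\mathbb R^K$ and $\varepsilon>0$. Given $P$ of size at most $s$, and $\theta$ to $O(s+p)$ places, one can compute $P(\theta)$ to within $2^{-p}$ in time $O\big((s^{K+1}+p)^{1+\varepsilon}\big)$.

*Proof.* Fix a large integer $r$, on which constants may depend. Put $D=\lceil(s+1)^{1/r}\rceil$, $m=r(K+1)$ and $\theta_0=2$. Expand the coefficients of $P$ in base 2, and then expand all exponents in base $D$. This gives

$$P(\theta)=P_1(\xi_1,\dots,\xi_m),$$

where the $\xi_\mu$ are the numbers $\theta_i^{D^e}$ with $0\le i\le K$ and $0\le e<r$. The polynomial $P_1$ has coefficients in $\{0,\pm1\}$ and degree less than $D$ in each variable.

Within distance 1 of $\xi$, the gradient of $P_1$ is at most $2^{O(s)}$. So we may replace $\xi_\mu$ by a fraction $n_\mu/n_0$, where $n_0=2^v$ and $v=\Theta(s+p)$. Repeated squaring finds these fractions in time $v^{1+o(1)}$. It remains to compute the integer $P_2(n_0,\dots,n_m)$, where $P_2$ is the homogenization of $P_1$ to degree $mD$. Its dense representation has $O(D^{m+1})=O(Ds^{K+1})$ entries.

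Write $n_\mu=\nu_\mu(2)$, where $\nu_\mu\in\mathbb Z[z]$ has degree $O(v)$ and coefficients in $\{0,\pm1\}$. Then

$$G(z):=P_2(\nu_0(z),\dots,\nu_m(z))$$

has degree at most some $M=O(Dv)$, and its coefficients have $O(D\log v)$ bits. Take a prime between $M$ and $2M$, and a power $Q$ of it, with $O(D\log v)$ bits, that exceeds twice the modulus of every coefficient.

Working modulo $Q$, evaluate the $\nu_\mu$ at $0,\dots,M$ by fast univariate evaluation. Evaluate $P_2$ at the resulting points by the cited theorem, and interpolate. This determines $G$, and hence $G(2)$. For $\delta<1/2$, the total time is $O\big(D^3(s^{K+1}+p)^{1+2\delta}\big)$. Choose $\delta$ small and $r$ large. ∎

### 3.3 ARITHMETIC IN THE FIELD OF WEIGHTS

Let $\mathbb F$ have degree $K$ and type $\tau$, with basis $\theta$. Write $\mathbb F=\mathbb Q(\theta,\zeta)$, where the monic minimal polynomial of $\zeta$ over $\mathbb Q(\theta)$ has coefficients in $\mathbb Z[\theta]$. The ring $\mathcal R=\mathbb Z[\theta,\zeta]$ is a free $\mathbb Z[\theta]$-module, with a basis of powers of $\zeta$. The size of an element is the largest size of its coordinates. Up to additive constants, the size of a sum is at most the larger size, and the size of a product is at most the sum of the sizes.

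If $\xi\in\mathcal R$ is nonzero and has size at most $s\ge1$, then

$$2^{-O(s^\tau)}\le|\xi|\le2^{O(s)}.\tag{1}$$

To see this, note that $\xi$ is an eigenvalue of the matrix of multiplication by $\xi$. All eigenvalues of that matrix are at most $2^{O(s)}$ in modulus. Their product is a nonzero element of $\mathbb Z[\theta]$ of size $O(s)$, to which the type bound applies.

An element of size $s$ occupies $O(s^{K+1})$ bits. Ring operations take time $O(s^{K+1+\varepsilon})$, by Kronecker substitution and fast integer multiplication. Zero is recognized from the coordinates. By (1) and Lemma 3.2, a nonzero element can be evaluated with relative error $2^{-p}$ in time $O\big((s^\tau+p)^{1+\varepsilon}\big)$.

## 4 PROOF OF THEOREM 1

If the saturation pattern of the next $k$ steps were known, we could multiply the corresponding matrices in $\mathcal R$ and apply Lemma 3.2. The difficulty is to find the pattern, since a single comparison may depend on very distant digits. We show that this can be reduced to a bounded number of deep comparisons in each recursive call.

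### 4.1 A RESTATEMENT

Enlarge the state to $X=(x,o,b_1,b_2,c)\in\mathbb R^d$, where $d=4N+1$ and the true value of $o$ is 1. For an input symbol $u$, put $z=Ax+b_1u_1+b_2u_2+c$. Let $F_u$ replace each $x_i$ by

$$\max(z_i,0)-\max(z_i-o,0)$$

and keep the other coordinates. The maps $F_u$ are Lipschitz and positively homogeneous on all of $\mathbb R^d$, and they reproduce the net when $o=1$.

Choose $\Delta>0$ in $\mathcal R$ so that $\Delta A$ has entries in $\mathcal R$. The *tests* are the linear forms $\Delta z_i$, $\Delta(z_i-o)$ and $\Delta(2z_i-o)$. The input symbol and the signs of the tests determine a *step matrix* $E$ over $\mathcal R$ with $F_u(X)=\Delta^{-1}EX$. Positive multiples of $X$ have the same step matrix. The third test is used to read the output.

Let $\mathcal G$ be the finite set consisting of all tests and all coordinate forms, viewed as row vectors. Fix an integer $\beta\ge4$ with

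$$\beta+d^2+1\le\tfrac12\beta^{1+\varepsilon}.$$

A *form of level $j$* is a row $gW$, where $g\in\mathcal G$ and $W$ is a product of at most $\beta^j$ step matrices. Its entries have size $O(\beta^j)$. By (1), there is a constant $c_0$ for which $B_j:=2^{c_0\beta^{j\tau}}$ has two properties:

- Every nonzero minor of a matrix whose rows are forms of level $j$ has modulus in $[1/B_j,B_j]$.
- $\|\Delta^{-m}W\|\le B_j$ for every product $W$ of $m\le\beta^j$ step matrices.

Here and below we use the maximum norm and its operator norm.

**Lemma 4.1** Let $Y\in\mathbb R^d$. There are no forms $\ell_0,\dots,\ell_d$ of level $j$ such that

$$0<|\ell_{i+1}Y|<|\ell_iY|/(dB_j^2)\qquad\text{for all }i<d.$$

*Proof.* Such forms would be nonzero and linearly dependent. A minimal dependent subset satisfies a relation $\sum\lambda_i\ell_i=0$ whose coefficients are, up to sign, nonzero minors. Apply the relation to $Y$, and let $i$ be the least index that occurs. Its term has modulus at least $|\ell_iY|/B_j$. There are at most $d$ other terms, each of modulus less than $|\ell_iY|/(dB_j)$. This is a contradiction. ∎

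A *frame of level $j$* is an invertible $d\times d$ matrix $L$ whose rows are forms of level $j$. Put $L^*=|\det L|\,L^{-1}$. This matrix is the adjugate up to sign, so its entries lie in $\mathcal R$.

**Lemma 4.2** Let $L$ be a frame and $\ell$ a form, both of level $j$. Put $f=LY$ and $a=\ell L^*$. Suppose that $a_if_i\ne0$ and $|af|\le\delta|a_if_i|$. Then replacing row $i$ of $L$ by $\ell$ gives a frame $L'$, and

$$|\ell Y|\le\delta B_j^2|f_i|.$$

*Proof.* We have $af=|\det L|\,\ell Y$. By Cramer's rule, $|a_i|=|\det L'|$. ∎

### 4.2 THE RECURSIVE PROCEDURE

Put $p_j=\lceil\kappa\beta^{j\tau}\rceil$, where $\kappa$ is a large constant. In particular we require

$$2^{p_{j-1}/4}>dB_j^4\quad(j\ge1),\qquad 2^{p_j/8}\ge B_j^5\quad(j\ge0).\tag{2}$$

A *$j$-approximation* of $y\in\mathbb R^d$ is a floating-point vector $\tilde y$, with mantissas of $O(p_j)$ bits, such that $|\tilde y_i-y_i|\le2^{-p_j}|y_i|$ for all $i$. Zero coordinates are therefore exact.

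**Evaluation at level $j$.** We are given a $j$-approximation of $y$ and a row $a$ over $\mathcal R$ of size $O(\beta^j)$. Compute approximations $\tilde w_i$ of the terms $a_iy_i$, with relative error $O(2^{-p_j})$. If all of them vanish, return 0. Otherwise let $i$ maximize $|\tilde w_i|$, and add the terms to obtain $\tilde v$ with

$$|\tilde v-ay|=O(2^{-p_j})\,|\tilde w_i|.$$

If $|\tilde v|>2^{-p_j/3}|\tilde w_i|$, return $\tilde v$. For large $\kappa$ its relative error is at most $2^{-p_j/2}$. So it has the correct sign, and for $j\ge1$ it can be rounded to a $(j-1)$-approximation of $ay$. Otherwise the evaluation *fails at $i$*, and in that case

$$a_iy_i\ne0,\qquad|ay|\le2^{-p_j/4}|a_iy_i|.\tag{3}$$

**Specification.** The procedure $\mathrm{Advance}_j(U,\tilde y,m)$ receives a matrix $U$ over $\mathcal R$ of size $O(\beta^j)$, a $j$-approximation of some $y$, and an integer $1\le m\le\beta^j$. It follows the *exact* orbit of $Y:=Uy$ under the next input symbols. At each step that it makes, it prints the signs of the tests. It returns the product $W$ of the step matrices used.

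Either it makes $m$ steps, or it makes fewer and is *stuck*. In the second case it also returns $g\in\mathcal G$ and an index $i$ such that $a=gWU$ satisfies (3).

**Level 0.** Evaluate $gU$ for every test $g$ of the current input symbol. If some evaluation fails at $i$, return stuck with $(I,g,i)$. Otherwise print the signs, consume the symbol, and return the step matrix.

**Level $j\ge1$.** We maintain the product $W$ of the steps made so far, a frame $L$ of level $j$, and a $(j-1)$-approximation $\tilde f$ of $f=LY$. All evaluations below are at level $j$ and use $\tilde y$. If the evaluation of a row $gWU$ fails at $i$, we return stuck at once, with $(W,g,i)$.

Start with $W=L=I$, and obtain $\tilde f$ by evaluating the rows of $U$. Then repeat the following until $m$ steps have been made.

1. Call $\mathrm{Advance}_{j-1}(WL^*,\tilde f,m')$, where $m'$ is the smaller of $\beta^{j-1}$ and the number of steps remaining. Multiply $W$ on the left by the matrix returned.
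2. If that call was stuck with $g$ and $i$, evaluate $gWU$. Replace row $i$ of $L$ by $gW$, and replace $\tilde f_i$ by the value found. We call this an *exchange in position $i$*.

**Correctness.** In step 1 we have $WL^*f=|\det L|\,WY$, which is a positive multiple of the current state. So the call continues the correct orbit. Its matrix argument has size at most a fixed multiple of $\beta^{j-1}$, whatever the size of $U$.

If the call is stuck, then Lemma 4.2 applies, with $\ell=gW$ for the updated $W$ and with $\delta=2^{-p_{j-1}/4}$. So the exchange produces a frame. By (2), it replaces a nonzero $f_i$ by a number of modulus less than $|f_i|/(dB_j^2)$. By Lemma 4.1, each position takes at most $d$ nonzero values. Hence there are at most $d^2$ exchanges.

It follows that at most $d^2+1$ calls are stuck. At most $\beta$ calls are not stuck. So the procedure terminates and meets its specification.

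**Cost.** We shall use only levels with $p_j=O(t)$, starting from numbers whose binary exponents are $O(t)$ in modulus. By (1), a successful evaluation at level $j$ widens the range of exponents by $O(p_j)$. So all exponents can be written with $O(\log t)$ bits.

By Section 3.3, the work between two recursive calls is $O(p_j^{1+\varepsilon}\log t)$. This includes copying the arguments onto a stack. The time $T_j$ at level $j$ therefore satisfies

$$T_j\le(\beta+d^2+1)\,T_{j-1}+O(p_j^{1+\varepsilon}\log t).$$

By the choice of $\beta$, and since $\tau\ge1$, we get $T_j=O(p_j^{1+\varepsilon}\log t)$.

### 4.3 THE TOP LEVEL

Let $J$ be least with $\beta^{J\tau}\ge t$, and put $k=\beta^J$. Then $k=\Theta(t^{1/\tau})$ and $\kappa t\le p_J=O(t)$. Divide the run into blocks of $k$ steps, the last possibly shorter. At this level we treat deep cancellation as exact. This perturbs the orbit slightly.

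A block starts from a dyadic vector $Y$ with $O(t)$ bits. Set $W=L=I$ and $f=Y$. Call $\mathrm{Advance}_J$ with the matrix $WL^*$, a $J$-approximation of $f$, and the number of steps remaining in the block. Update $W$. If the call is stuck with $g$ and $i$, replace row $i$ of $L$ by $gW$, *set $f_i:=0$*, and call again.

By Lemma 4.2, $L$ remains a frame of level $J$. Each stuck call removes a nonzero coordinate of $f$, so there are at most $d+1$ calls in the block.

After $m$ steps of the block, the simulated state is

$$\hat X=\Delta^{-m}WL^{-1}f.$$

During a call, $\hat X$ evolves exactly under the maps $F_u$. Consider a replacement of $(L,f)$ by $(L',f')$, with new row $\ell$. The vectors $L'L^{-1}f$ and $f'$ differ only in coordinate $i$, and they differ there by $\ell L^{-1}f$.

Every nonzero coordinate of $f$ is a coordinate of $Y$. So Lemma 4.2 bounds this difference by $2^{-p_J/4}B_J^2\|Y\|$. The entries of $L'^{-1}$ have modulus at most $B_J^2$. By (2), the state $\hat X$ jumps by at most

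$$2^{-p_J/4}B_J^5\|Y\|\le2^{-p_J/8}\|Y\|.$$

At the end of the block, compute $\hat X$ to within $2^{-p_J/8}$, and use the result as the next $Y$. The first $Y$ approximates the initial state to the same accuracy.

Let $\lambda_0\ge1$ be a Lipschitz constant for all the $F_u$, and let $C_0-1$ bound the norm of the true state. There are at most $(d+2)t$ jumps and roundings in the whole run. By induction over the blocks, $\|Y\|\le C_0$ and the error never exceeds

$$(d+2)\,t\,C_0\,\lambda_0^t\,2^{-\kappa t/8}.$$

For large $\kappa$, this is below any prescribed positive constant, for all $t\ge1$.

When a true activation $x_i^+$ is 0 or 1, the true value of $2z_i-o$ is at most $-1$ or at least $1$, respectively. So the printed sign of the third test gives the correct bit.

There are $O(t^{1-1/\tau})$ blocks, and each costs $O(t^{1+\varepsilon}\log t)$. All constants are needed to only $O(t)$ places. Since $\varepsilon$ is arbitrary, this proves the time bound. A machine running in time $T$ has circuits of size $O(T\log T)$ [15], and the digits of the constants can be built into the circuits. ∎

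## 5 PROOF OF THEOREMS 2 AND 3

Replacing each $\theta_i$ by its fractional part changes sizes by at most a constant factor, so it preserves the type. We may therefore assume that $\theta\in(0,1)^K$, with $K\ge1$.

By the theorems of Spira [19] and Barrington [5], a formula of length at most $S$ can be converted in polynomial time into a product

$$M_w(a_{i_w})\cdots M_1(a_{i_1}),\qquad w=S^{O(1)},\tag{4}$$

one fixed entry of which equals $\Phi(a)$. Here all $M_\nu(0)$ and $M_\nu(1)$ are $5\times5$ permutation matrices. By padding, we let $w$ depend only on $S$.

Given $n\le S$ and an integer $h\ge0$ with $(K+1)h\le n$, define the following parameters:

- $k=2^h$, and $Q=q^{n+1}$, where $q$ is the least prime with $q\ge k$;
- $L$, the least integer with $2^L>Q\,2^n(2kQ)^w$;
- $D=wk$, $H=LD$ and $\eta=2^{-2H-3}$.

Then $L=S^{O(1)}$ and $H=kS^{O(1)}$. For $e<D$ and $\alpha\in\{0,\dots,D-1\}^K$, let $m_e$ and $m_\alpha$ be the residues in $[0,Q)$ of

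$$\sum_{j=0}^{k-1}j^e\qquad\text{and}\qquad m_{\alpha_1}\cdots m_{\alpha_K},$$

with the convention $0^0=1$. None of these quantities depends on $\Phi$.

### 5.1 KEYS

A *key* for $(n,S,h)$ is a dyadic rational $\Lambda$ such that

$$\operatorname{dist}\big(\Lambda\theta^\alpha-m_\alpha2^{-H},\,2\mathbb Z\big)\le\eta\qquad\text{for all }\alpha\in\{0,\dots,D-1\}^K.\tag{5}$$

Multiplying the value of a polynomial at $\theta$ by a key will expose a prescribed linear combination of its coefficients. The next lemma is a quantitative form of Kronecker's approximation theorem.

**Lemma 5.1** There is a constant $C_1=C_1(K)$ with the following property. Let $\lambda$ be a positive integer, and suppose that $|P(\theta)|\ge2^{-\lambda}$ for every nonzero $P$ of size at most $C_1H$. Then there is a key with $O(\lambda+H)$ binary digits. If $K=1$, such a key can be computed in time polynomial in $\lambda+H$, given $\theta$ to $O(\lambda+H)$ places.

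*Proof.* Put $M=D^K$. Let $\Omega$ be the least power of two with $\Omega\ge(M+1)/\eta$. Let $\rho$ be the largest power of two with $\rho\le1/(2M\Omega)$, and put $\mu=\rho2^{-\lambda}/\Omega$. Consider the lattice in $\mathbb R^{M+1}$ formed by the points

$$\big(\mu u,\ (\rho u\theta^\alpha+u_\alpha)_\alpha\big),\qquad u,u_\alpha\in\mathbb Z.$$

Its dual lattice consists of the points

$$\big((v-\rho P(\theta))/\mu,\ (P_\alpha)_\alpha\big),\qquad v\in\mathbb Z,\quad P=\sum_\alpha P_\alpha x^\alpha,\quad P_\alpha\in\mathbb Z.$$

Suppose that a nonzero dual vector has Euclidean length less than $\Omega$. Then $\|P\|_1\le M\Omega$. So $P$ has size at most $C_1H$, for a suitable $C_1$, and $|\rho P(\theta)|\le1/2$. If $v\ne0$, the first coordinate has modulus at least $1/(2\mu)\ge\Omega$. If $v=0$, then $P\ne0$, and the first coordinate has modulus at least $\rho2^{-\lambda}/\mu=\Omega$. Both cases are impossible.

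Banaszczyk [4] proved that, in dimension $m$, the covering radius of a lattice times the length of a shortest nonzero dual vector is at most $m/2$. So some lattice point lies within $(M+1)/(2\Omega)\le\eta/2$ of

$$\big(0,\ (m_\alpha2^{-H-1})_\alpha\big).$$

For this point $|u|\le1/\mu$, and $\Lambda=2\rho u$ satisfies (5). It has $O(\lambda+H)$ digits.

Now let $K=1$, so that $M\le H$. Repeat the argument with $\Omega$ multiplied by $2^{M+4}$, which only changes $C_1$. The covering radius is then at most $\eta2^{-M-5}$. Replace the numbers $\theta^\alpha$ by rationals so close that each lattice point with $|u|\le1/\mu$ moves by at most $\eta2^{-M-5}$.

Babai's polynomial-time algorithm [2] finds a point of the new lattice whose distance from the target is within a factor $2^{(M+1)/2}$ of the least possible. This distance is at most $\eta/8$, which forces $|u|\le1/\mu$. The corresponding point of the original lattice is within $\eta/2$ of the target, so it gives a key. ∎

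### 5.2 THE COUNTING PROGRAM

**Lemma 5.2** There is a program, with rational constant terms and with coefficients in $\mathbb Q\cup\{\theta_1,\dots,\theta_K\}$, that does the following. Given $\Phi$, a bound $S\ge|\Phi|$, an integer $h$ as above, and a key with at most $\lambda'$ digits, it computes $\#\Phi$ in time

$$\big(2^{n-Kh}+2^{2h}+\lambda'\big)S^{O(1)}.$$

*Proof.* There are three stages.

• **Stage 1: a polynomial that encodes the count.** Set aside $K+1$ groups of $h$ variables each, and call the remaining variables *outer*. Associate an indeterminate $z_i$ with group $i$, for $0\le i\le K$. Identify the assignments to a group with the integers $0,\dots,k-1$.

The differences of these integers are units modulo $Q$. So for each variable in a group there are polynomials $X^0$ and $X^1$, of degree less than $k$ and with coefficients in $[0,Q)$, such that $X^\nu(j)$ is congruent to 1 if assignment $j$ gives that variable the value $\nu$, and to 0 otherwise. Lagrange interpolation finds all of them in time $k^2S^{O(1)}$. We keep them on a tape.

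Fix an assignment $a$ to the outer variables. In (4), replace each factor $M_\nu$ that reads a variable of group $i$ by

$$X^0(z_i)M_\nu(0)+X^1(z_i)M_\nu(1),$$

using the polynomials of that variable. The distinguished entry of the product becomes a polynomial $G_a$ in $z_0,\dots,z_K$. Put

$$G=\sum_aG_a=\sum_{e,\alpha}G_{e,\alpha}\,z_0^e\,z_1^{\alpha_1}\cdots z_K^{\alpha_K}.$$

The coefficients of $G$ are nonnegative integers. Its degree in each variable is less than $D$, and

$$G(1,\dots,1)\le2^n(2kQ)^w<2^L/Q.$$

Define $Z_e=\sum_\alpha m_\alpha G_{e,\alpha}$, so that $0\le Z_e<2^L$. Summing over all assignments to the groups gives

$$\#\Phi\equiv\sum_{0\le j_0,\dots,j_K<k}G(j_0,\dots,j_K)\equiv\sum_{e<D}m_eZ_e\pmod Q.\tag{6}$$

Since $Q>2^n$, it suffices to find the numbers $Z_e$.

• **Stage 2: computing its value.** Represent a polynomial $P$ with nonnegative coefficients and $P(1,\dots,1)\le2^L$ by the register value

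$$2^{-L}P(2^{-L},\theta_1,\dots,\theta_K)\in[0,1].$$

An addition takes one step. So does a multiplication by $z_i$ for $i\ge1$; this is the only use of the irrational weights. Multiplying by $z_0$, or loading the polynomial 1, takes $O(L)$ steps, by halving. By Horner's rule and binary doubling, multiplying by $X^0(z_i)$ or $X^1(z_i)$ takes $kS^{O(1)}$ steps.

For each outer assignment $a$, apply the $w$ factors in turn to a vector of five registers, and add $G_a$ to an accumulator. Every intermediate polynomial has coefficient sum at most $2^n(2kQ)^w$, so no register is clipped. Scanning the tapes for each factor also costs $kS^{O(1)}$. The total time is

$$2^{n-(K+1)h}\,kS^{O(1)}=2^{n-Kh}S^{O(1)}.$$

The accumulator now holds $V=2^{-H}R(\theta)$, where

$$R=\sum_\alpha R_\alpha x^\alpha,\qquad R_\alpha=\sum_{e<D}G_{e,\alpha}2^{L(D-1-e)},\qquad\sum_\alpha R_\alpha<2^H.$$

• **Stage 3: decoding.** The integer

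$$Z:=\sum_\alpha m_\alpha R_\alpha=\sum_{e<D}Z_e\,2^{L(D-1-e)}$$

lies in $[0,2^H)$, and its digits in base $2^L$ are the $Z_e$. Let $\psi(y)=\operatorname{dist}(y,2\mathbb Z)$. This function is even and 1-Lipschitz, and it is the identity on $[0,1]$. Multiplying (5) by $R_\alpha$ and summing over $\alpha$, we obtain

$$\big|\psi(|\Lambda|R(\theta))-Z2^{-H}\big|\le2^H\eta=2^{-H-3}.\tag{7}$$

The program computes $2^{-\lambda'}|\Lambda|V$ in $O(\lambda')$ steps, by halving and adding along the digits of the key. On $[0,1]$ we have

$$\psi(2y)=\sigma(2y)-\sigma(2y-1),$$

and $\psi(2\psi(y))=\psi(2y)$ for all real $y$. So $\lambda'+H$ applications of this tent map produce $y_0:=\psi(|\Lambda|R(\theta))$.

To compare $Z$ with an integer $m\in[1,2^H)$, load $(m-\frac12)2^{-H}$ into a register and form

$$\sigma\big(y_0-(m-\tfrac12)2^{-H}\big).$$

By (7), this is 0 if $Z<m$, and it is at least $2^{-H-2}$ if $Z\ge m$. After $H+2$ saturated doublings it is 0 or 1, and the program may branch on it. Binary search therefore finds $Z$ in $O(H^2)$ steps.

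Finally, the program computes the $m_e$ and evaluates (6) on its tapes, in time $k^2S^{O(1)}$. ∎

### 5.3 SUPPLYING THE KEY

In each case below, Lemma 3.1 converts the program into the required net.

*Proof of Theorem 2.* Let $S$ be the least power of two with $S\ge|\Phi|$, and put $h=\lfloor n/(\tau+K)\rfloor$. The type bound lets us take $\lambda=O(H^\tau)$ in Lemma 5.1. So a record containing $n$, $S$, $h$ and a key has length at most $C2^{\tau h}S^C$, for a constant $C\ge1$.

List one record for each pair $(n,S)$ with $n\le S$ and $S$ a power of two, in increasing order of this length bound. Only $O(\log^2B)$ records have a bound of at most $B$. Store the list as an infinite stack, loaded by one real constant. The program reaches the record that it needs in time $2^{\tau h}S^{O(1)}$. Since $\tau\ge2$, Lemma 5.2 gives a total time of

$$\big(2^{n-Kh}+2^{\tau h}\big)S^{O(1)}=2^{n\tau/(\tau+K)}|\Phi|^{O(1)}.\qquad∎$$

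*Proof of Theorem 3(a).* Take $K=1$ and $S=|\Phi|$. Since $\theta$ has finite type, $\lambda$ can be taken to be a fixed polynomial in $H$. The program computes digits of $\theta$ and then a key, by the last part of Lemma 5.1. This takes time $2^{C_2h}S^{O(1)}$, for some integer $C_2\ge2$. With $h=\lfloor n/(C_2+1)\rfloor$, Lemma 5.2 gives the claim for $\delta=1/(C_2+1)$. ∎

*Proof of Theorem 3(b).* We use Gelfond's transcendence criterion [8] in the following form. There is a constant $C$ such that, if for every large integer $s$ some nonzero $P\in\mathbb Z[x]$ of size at most $s$ has $|P(\theta)|<2^{-Cs^2}$, then $\theta$ is algebraic. Our $\theta$ is transcendental. So there are infinitely many *good* integers $s$, for which no such $P$ exists.

For $n$ divisible by 3, put $h=n/3$ and $S=n^a$, and let $H(n)=2^{n/3}n^{O(1)}$ be the resulting value of $H$. Given a large good $s$, take the largest such $n$ with $C_1H(n)\le s$. Then

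$$s<C_1H(n+3)=2^{n/3}n^{O(1)}.$$

Lemma 5.1, with $\lambda=\lceil Cs^2\rceil$, gives a key with $2^{2n/3}n^{O(1)}$ digits. Infinitely many $n$ arise in this way. Store one record for each of them in a real constant, in increasing order of $n$, and apply Lemma 5.2. ∎

## 6 THE EXPONENT OF A FIELD

We now prove Corollary 2.3. Every field has $\gamma(\mathbb F)\ge1$, since a net can copy its input to its output. A net with algebraic connection weights is a net over a number field, so Theorem 1 applies with $\tau=1$. This gives the first assertion. For a field of degree $K$ and minimal type, Theorem 1 gives

$$\gamma(\mathbb F)\le2-\frac1{K+1}.$$

For the lower bounds, let $\gamma_0>1$. Suppose that for every $a$ some $\mathbb F$-net computes $\#\Phi$ for $|\Phi|\le n^a$ in time $t=2^{n/\gamma_0}n^{O(1)}$, for infinitely many $n$. Suppose also that $\gamma(\mathbb F)<\gamma'<\gamma_0$.

Simulate the net by a circuit, and use $tn^{O(1)}$ further gates to collect the bits marked by the validation line. The resulting circuit computes $\#\Phi$ and has size $2^{n\gamma'/\gamma_0}n^{O(1)}$. The ratio $\gamma'/\gamma_0$ is less than 1 and does not depend on $a$. This contradicts Hypothesis F. So under that hypothesis, $\gamma(\mathbb F)\ge\gamma_0$.

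For $K\ge1$, Theorem 2 supplies $\gamma_0=1+K/\tau$. As $\tau$ decreases to $K+1$, this tends to $2-1/(K+1)$, which proves item 1. Theorem 3(b) supplies $\gamma_0=3/2$, which proves item 2.

Finally, $\mathbb R$ contains fields of minimal type of every degree, so $\gamma(\mathbb R)\ge2$. Stepwise simulation with $O(t)$ digits gives $\gamma(\mathbb R)\le2$. This proves item 3. ∎
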